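# Expected Eligibility Traces from a Single Moment Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

An *expected eligibility trace* averages a trace over the histories that end in the current state. The main theorem about these traces says that, in a Markov state, this averaging keeps the mean of a temporal-difference update and cannot increase its variance. We prove the theorem from one identity, read once for first powers and once for squares. The proof needs no independence lemma, no law of total variance, and no convexity inequality. It gives the exact amount of variance removed, and so determines when the reduction is strict. We also show that the only property of the state used in the proof is necessary for the theorem to hold for every trace. We close with consequences for estimated traces and mixture traces.

---

A learning agent that meets an unexpected reward must decide which of its predictions to revise. Temporal-difference (TD) learning with *eligibility traces* (Sutton 1988) does this by multiplying two quantities. The trace summarises the route to the current state, and the TD error measures the surprise on leaving it.

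As an example, suppose several corridors lead to one room, where the agent receives a random reward. The trace records which corridor was taken, although this choice has no bearing on the reward. It is then natural to spread the credit over all the corridors. Van Hasselt et al. (2021) introduced *expected traces* for this purpose; the source traces of Pitis (2018) are a related tabular construction. The main theorem of van Hasselt et al., their Proposition 1, shows that the resulting update has the same mean as the usual one and no larger variance.

Two arguments for this result are available. The original one establishes that trace and error are conditionally independent, and then makes separate calculations for the mean and the variance. The other is Rao–Blackwellisation (Rao 1945; Blackwell 1947), in the form used for conditional importance sampling (Liu, Bacon, and Brunskill 2020; Rowland et al. 2020). Tang et al. (2022) noted that expected traces belong to this framework.

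We give a shorter argument, which keeps the original idea of comparing moments. We subtract the powers of the two updates first, and then average over the next transition. What remains is the corresponding difference for the traces, which can be read off from the definitions. The earlier proofs are already elementary, so the gain lies in the steps removed, and we list these after the proof.

## Background

An agent follows a fixed policy $\pi$ and generates a history
$$\tau_{0:t}=(S_0,A_0,R_1,S_1,\dots,S_t).$$
Given this history, it draws $A_t$ from $\pi(\cdot\mid S_t)$. A state $s$ is *Markov* if, after any history ending in $s$ and any action $a$, the pair $(R_{t+1},S_{t+1})$ has a distribution $p(r,s'\mid s,a)$ that depends on $s$ and $a$ alone.

For a value estimate $v_{\mathbf w}$, which may be non-linear, the TD error is
$$\delta_t=R_{t+1}+\gamma_{t+1}v_{\mathbf w}(S_{t+1})-v_{\mathbf w}(S_t),$$
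where the discount $\gamma_{t+1}\in[0,1]$ may depend on the transition. As in the original proof, updates are compared at given weights $\mathbf w$. The step size $\alpha_t$ may depend on $t$ and $S_t$. More general step sizes are covered after the proof.

A *trace* $\boldsymbol e_t$ is any vector-valued function of $\tau_{0:t}$. For instance, TD($\lambda$) uses the accumulating trace
$$\boldsymbol e_t=\gamma_t\lambda\,\boldsymbol e_{t-1}+\nabla_{\mathbf w}v_{\mathbf w}(S_t),\qquad \boldsymbol e_{-1}=\mathbf 0 .$$

## Expected traces

Fix a time $t$, and write $\mathbb E_s$ and $\mathbb V_s$ for the mean and variance given $S_t=s$. On continuous state spaces, statements hold for almost every $s$. The expected trace is
$$\boldsymbol z(s)=\mathbb E_s[\boldsymbol e_t].$$
With the shorthand $D=\alpha_t\delta_t$, the instantaneous update is $D\boldsymbol e_t$, and the update of the expected-trace algorithm ET($\lambda$) is $D\boldsymbol z(S_t)$.

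We assume that, given $S_t=s$, the trace has a finite mean and $D$ has a finite second moment. The variance of the trace may be infinite, with the convention $0\cdot\infty=0$. The Appendix checks integrability and also treats the case $\mathbb E_s[D^2]=\infty$.

## Theoretical analysis

We begin with the theorem of van Hasselt et al., with its variance inequality written as an equality.

**Proposition 1.** *For every trace $\boldsymbol e_t$, every Markov state $s$, and every component $i$,*
$$
\begin{aligned}
\mathbb E_s[D\,\boldsymbol e_t]&=\mathbb E_s[D\,\boldsymbol z(S_t)],\\
\mathbb V_s[D\,e_{t,i}]&=\mathbb V_s[D\,z_i(S_t)]+\mathbb E_s[D^2]\,\mathbb V_s[e_{t,i}].
\end{aligned}
$$
*Thus the expected trace never increases the variance of a component. It strictly lowers that variance exactly when $\mathbb V_s[e_{t,i}]>0$ and $\mathbb E_s[D^2]>0$.*

*Proof.* Write $e=e_{t,i}$ and $z=\mathbb E_s[e]$. After every history ending in $s$, the transition that determines $D$ has the same distribution $\pi(a\mid s)\,p(r,s'\mid s,a)$. Hence
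$$\mathbb E_s[D^k\mid\tau_{0:t}]=\mathbb E_s[D^k],\qquad k=1,2. \tag{1}$$
The history determines $e$, so averaging over the transition and then over the history gives
$$\mathbb E_s\big[(De)^k-(Dz)^k\big]=\mathbb E_s[D^k]\;\mathbb E_s\big[e^k-z^k\big]. \tag{2}$$
For $k=1$ the last factor is zero, so the means agree. For $k=2$ the left side is therefore the difference of the variances, and the last factor is $\mathbb V_s[e]$. ∎

**Interpretation.** The rule that generates the trace plays no part, so accumulating, replacing, and dutch traces are all covered. For traces that also depend on $A_t$, the proof applies with $(S_t,A_t)$ as the state.

The history in (1) can be replaced by any random variable that determines the trace, including $\boldsymbol e_t$ itself. The proof therefore covers random step sizes, weights, and traces whenever $\alpha_t\delta_t$ is independent of $\boldsymbol e_t$ given $S_t=s$, which is the property the original calculation invokes.

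The original statement omits $\mathbb E_s[D^2]>0$ from its condition for strictness. This requirement excludes only the case in which both updates are zero, and an example below shows that it is needed.

Next we ask whether a proof could use less than (1). It could not, if the conclusion is to hold for all traces.

**Proposition 2.** *Let $s$ be any state, not necessarily Markov. Condition (1) holds almost surely if and only if every bounded scalar trace $e$, with $z=\mathbb E_s[e]$, satisfies*
$$\mathbb E_s[Dz]=\mathbb E_s[De]\qquad\text{and}\qquad\mathbb V_s[Dz]\le\mathbb V_s[De].$$

*Proof.* See the Appendix. ∎

**Interpretation.** The history may influence the distribution of the scaled TD error in any way that preserves its first two moments. If it changes either moment, the conclusion fails for some trace.

## Examples

Three small problems mark the scope of these results. In each, the agent starts in one of two equally likely states, moves to a common state $s$, and terminates on the next step. We take $\alpha=\lambda=1$, use no discounting before termination, and examine the update at $t=1$.

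### A state that is not Markov

Let the values be tabular and equal to zero, so that $D=R_2$. The trace component for the first start state is an indicator $e\in\{0,1\}$, with $z=1/2$. When $e=0$, let $R_2=\pm1$ with equal probability. When $e=1$, let $R_2$ be $0$, $2$, or $-2$ with probabilities $3/4$, $1/8$, and $1/8$.

Both distributions have mean $0$ and second moment $1$, so (2) applies. It correctly predicts that the variance falls from $1/2$ to $1/4$.

Here $|D|$ reveals $e$, so trace and error are dependent. Moreover, $Dz$ is not a conditional expectation of $De$. Any information that determines $Dz=D/2$ also determines $De$, so conditioning on it would leave $De$ unchanged. Thus (2) can hold where the independence and Rao–Blackwell steps both fail.

### A vanishing error

Now set all rewards to zero. The state $s$ is Markov and $\mathbb V_s[e]=1/4$, but both updates vanish. A random trace alone therefore does not guarantee a strict reduction.

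### Weights that remember the route

Let $v_w=wx$, where the scalar feature $x$ is $+1$ and $-1$ in the two start states, and $1$ in $s$. Let $R_1=1$, $R_2=0$, and $w_0=0$, and write $B=x(S_0)$.

If the weights are updated online, both algorithms obtain $w_1=B$. In $s$ we then have $\delta_1=-B$, $e_1=1+B$, and $z(s)=1$. The mean updates differ:
$$\mathbb E_s[\delta_1e_1]=-1,\qquad \mathbb E_s[\delta_1z(s)]=0.$$

So the convention of given weights, which we share with the original proof, cannot simply be dropped. For weights and step sizes computed from the history, our proof applies unchanged if all means and variances, including the mean defining $\boldsymbol z$, are conditioned on $(S_t,\mathbf w_t,\alpha_t)$.

## Discussion and extensions

We now compare the proof with its predecessors, and apply it to other traces.

### Relation to earlier proofs

Van Hasselt et al. first prove a Markov property for the transitions induced by the policy. They use it to prove conditional independence, and from this a factorisation lemma. One calculation then gives the mean. A second calculation, which appeals to independence again, bounds the second moment. Our argument is a reduction of theirs. The first step becomes the sentence before (1), the independence lemma disappears, and (2) replaces both calculations.

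The conditioning argument appears for importance weights in Liu, Bacon, and Brunskill (2020), who credit conditional weights to Hesterberg (1988). Transferred to traces, it has four steps:

1. Derive conditional independence from the Markov property.
2. Use it backwards in time, to obtain $\mathbb E_s[De\mid D]=Dz$.
3. Apply the laws of total expectation and total variance.
4. Evaluate $\mathbb V_s[De\mid D]=D^2\,\mathbb V_s[e]$, to decide strictness.

Our proof conditions only on the past, which is the direction in which the Markov property is stated. Its only tool is iterated expectation.

The formula for the variance gap is not new. Liu, Bacon, and Brunskill obtain its analogue for importance weights. Under independence, it also follows from the formula of Goodman (1960) for the variance of a product.

### Estimated traces

The derivation of (2) is unchanged if $z$ is replaced by a function $u$ of the history with $\mathbb E_s[|u|^k]<\infty$:
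$$\mathbb E_s\big[(De)^k-(Du)^k\big]=\mathbb E_s[D^k]\;\mathbb E_s\big[e^k-u^k\big]. \tag{3}$$
Any estimate with $\mathbb E_s[u]=z$ and finite variance therefore keeps the mean update, and
$$\mathbb V_s[De]-\mathbb V_s[Du]=\mathbb E_s[D^2]\,\big(\mathbb V_s[e]-\mathbb V_s[u]\big).$$
Jiang et al. (2021, Proposition 3) give a related variance criterion for approximate emphatic traces.

For an average $u$ of $n$ traces, the proof of Proposition 2 of van Hasselt et al. uses $\mathbb E_s[u]=z$ and $\mathbb V_s[u]=\mathbb V_s[e]/n$. Under these conditions, (3) shows that the average attains a fraction $1-1/n$ of the full reduction. The conditions are not automatic along a single trajectory. With one state, a unit feature, and $\gamma\lambda=1/2$, the first two traces are $1$ and $3/2$, and their average differs from $\mathbb E_s[e_1]=3/2$.

### Mixture traces

Van Hasselt et al. also interpolate between accumulating and expected traces. With $\boldsymbol z_t(s)=\mathbb E[\boldsymbol e_t\mid S_t=s]$, $\eta\in[0,1]$, and $\boldsymbol y_{-1}=\mathbf 0$, their mixture trace is
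$$\boldsymbol y_t=(1-\eta)\,\boldsymbol z_t(S_t)+\eta\big(\gamma_t\lambda\,\boldsymbol y_{t-1}+\nabla_{\mathbf w}v_{\mathbf w}(S_t)\big).$$
They obtain the following result by expanding and rearranging nested sums. A short induction, together with (3), suffices.

**Proposition 3.** *Suppose that all states are Markov and that the accumulating traces $\boldsymbol e_t$ are integrable. Then $\mathbb E_s[D\,\boldsymbol y_t]=\mathbb E_s[D\,\boldsymbol e_t]$ for every $\eta\in[0,1]$.*

*Proof.* See the Appendix. ∎

## Conclusion

We have derived the main theorem on expected traces from the single identity (2). First powers give equality of the means, and squares give the variance reduction together with its exact equality case. The identity requires only that the first two moments of the scaled TD error do not depend on the route to the current state. No weaker condition gives the theorem for all traces.

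## Appendix

### Integrability

By (1), $\mathbb E_s[\,|D|\mid\tau_{0:t}]\le 1+\mathbb E_s[D^2]$, so $De$ is integrable whenever $e$ is. For $k=2$, the term $(De)^2$ is non-negative and $(Dz)^2$ is integrable. The iterated expectation in (2) is therefore valid even when $\mathbb V_s[e]=\infty$.

Suppose instead that $s$ is Markov and that $D$ is integrable with $\mathbb E_s[D^2]=\infty$. Then $\mathbb E_s[|De|]=\mathbb E_s[|D|]\,\mathbb E_s[|e|]<\infty$, and the case $k=1$ is unaffected. Also $\mathbb E_s[(De)^2]=\infty$ unless $e=0$ almost surely, in which case both updates vanish. So the non-strict variance inequality still holds.

### Proof of Proposition 2

Sufficiency follows from the proof of Proposition 1, which used the Markov property only to obtain (1).

For necessity, take any event $C$ determined by the history, and let $f=\mathbf 1_C-\mathbb E_s[\mathbf 1_C]$. For each real $\varepsilon$, the trace $e=1+\varepsilon f$ is bounded and has $z=1$. Equality of the means gives $\mathbb E_s[Df]=0$. The variance inequality then reads
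$$2\varepsilon\,\mathbb E_s[D^2f]+\varepsilon^2\,\mathbb E_s[D^2f^2]\ge0 .$$
This holds for arbitrarily small $\varepsilon$ of both signs, so $\mathbb E_s[D^2f]=0$. We conclude that
$$\mathbb E_s[D^k\mathbf 1_C]=\mathbb E_s[D^k]\,\mathbb E_s[\mathbf 1_C],\qquad k=1,2,$$
for every such $C$. By the definition of conditional expectation, this is (1). ∎

### Proof of Proposition 3

Let $\boldsymbol d_t=\boldsymbol y_t-\boldsymbol e_t$. Subtracting the two recursions gives
$$\boldsymbol d_t=(1-\eta)\big(\boldsymbol z_t(S_t)-\boldsymbol e_t\big)+\eta\lambda\gamma_t\,\boldsymbol d_{t-1},\qquad \boldsymbol d_{-1}=\mathbf 0 .$$
We show by induction that $\mathbb E[\boldsymbol d_t\mid S_t]=\mathbf 0$. The first term has mean zero given $S_t$, which settles the case $t=0$.

For $t\ge1$, take any bounded measurable function $f$. The Markov property gives $\mathbb E[f(S_t)\gamma_t\mid\tau_{0:t-1}]=g(S_{t-1})$ for a bounded function $g$. Hence, by the induction hypothesis,
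$$\mathbb E[f(S_t)\,\boldsymbol d_t]=\eta\lambda\,\mathbb E[g(S_{t-1})\,\boldsymbol d_{t-1}]=\mathbf 0 .$$
Thus $\mathbb E_s[\boldsymbol y_t]=\mathbb E_s[\boldsymbol e_t]$. Applying (3) with $k=1$ to each component completes the proof. ∎
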